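\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\V}[1]{\mathbf{#1}}
\newcommand{\eps}{\bm{\epsilon}}
\newcommand{\uh}{\hat{\mathbf{u}}}
\newcommand{\us}{\mathbf{u}^*}
\newcommand{\ut}{\tilde{\mathbf{u}}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\op}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}

\title{The Error Bound for Convex Co-clustering of Tensors:\\
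A Counterexample and a Short Proof of the Corrected Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convex co-clustering (CoCo) estimator of Chi, Gaines, Sun, Zhou, and Yang
denoises a tensor by penalizing differences between its subarrays. Their main
theorem bounds its mean squared error under uniform weights and implies
consistency for tensors of order at least three. We show that this theorem is
false as stated. For the prescribed tuning parameter the estimator equals the
grand mean with high probability, and on a balanced model with two clusters per
mode no other tuning parameter gives consistency. We prove a corrected bound
under the original assumptions, and we compute the error exactly. The proof takes
about a page. It needs only the triangle inequality, the optimality condition, and
the concentration of the norm and the mean of the noise. Finally, we show that the
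published inequality does hold, with its original model, tuning range, and
constant, once the uniform weights are replaced by suitable weights computed from
the data in polynomial time.
\end{abstract}

\noindent\textbf{Keywords:} Convex Clustering, Fusion Penalty, Tensor Block
Model, Finite Sample Bound, Counterexample

\section{Introduction}

This paper concerns the estimation of a tensor with block structure from one noisy
observation. The indices of each mode fall into unknown clusters, and the mean of
an entry depends only on the clusters of its indices. For this checkerbox model,
\citet{Chi2020} introduced the CoCo estimator, which minimizes a squared error plus
a weighted sum of distances between subarrays. Their main theorem, reproduced as
inequality \eqref{eq:published} below, asserts an error bound for uniform weights.
For cubical tensors of order $D\ge3$ with a bounded number of clusters, that bound
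tends to zero.

Our aim was a simpler proof of this theorem. That aim cannot be met literally,
because the statement is false. The last step of the published proof measures the
distance between two subarrays of the mean tensor by counting each block once,
whereas a block contributes once for each of its entries. We establish the
following in its place.
\begin{itemize}
\item[(i)] With this distance corrected, the bound holds under the original
assumptions and has a short proof (Theorem~\ref{thm:main}). We recover the published
inequality in every case in which the faulty step happens to be valid. The same
argument gives the error exactly.
\item[(ii)] A correction is unavoidable. The published inequality fails with
probability tending to one for every $D\ge3$ (Corollary~\ref{cor:false}). With
uniform weights, even an oracle choice of one tuning parameter per mode leaves the
error bounded away from zero (Theorem~\ref{thm:lower}).
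\item[(iii)] The published inequality holds verbatim if only the weights are
changed (Theorem~\ref{thm:weights}). The new weights require no knowledge of the
number of clusters or the noise level, and we assume no separation between
clusters.
\end{itemize}
The simplification in (i) comes from one observation: twice the penalty of a tensor
is at least its distance from the constant tensors. The original argument uses a
singular value decomposition of the difference operator in each mode, a change of
variables, a concentration inequality for quadratic forms, and a union bound over
the coordinates of a pseudo-inverse applied to the noise. None of these is needed.

Three lines of earlier work bear on our results. The first gives prediction bounds
for convex clustering. The analysis of \citet{Chi2020} follows \citet{Tan2015}, whose
bounds have since been extended to general weight graphs
\citep{Lin2024,RosenXu2026,RosenChiXu2026}. The closest statement to our corrected
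bound is Theorem~1 of \citet{RosenXu2026}. It treats one mode with independent rows
and controls the noise through the pseudo-inverse of the incidence matrix. That
route permits smaller tuning parameters than ours, but is unnecessary in the range
considered here. Our passage from a noise bound to an error bound is the standard
slow-rate argument; see \citet[Proposition~1]{Bhaskar2013} and, for a penalty with a
null space, \citet{Hutter2016}. The second line studies the limits of uniform weights
in one mode. Thresholds for collapse to a single cluster appear in
\citet[Lemma~5]{Tan2015} and \citet{Dunlap2024}. The latter authors also show that
uniform weights cannot separate nearby balls, although localized weights can
\citep{Dunlap2022}. The third line treats the checkerbox model with independent
noise by least squares \citep{Wang2019} or by spectral methods followed by $k$-means
\citep{Han2022}, and we borrow from it in (iii). We know of no earlier report that
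the CoCo bound is false.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:formulation} defines
the estimator. Section~\ref{sec:properties} states the corrected bound and the
counterexample. Section~\ref{sec:weights} constructs the new weights, and
Section~\ref{sec:discussion} concludes. The proofs are collected in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We identify a tensor of size $n_1\times\cdots\times n_D$, where every $n_d\ge2$, with
a vector $\V u\in\Real^n$, $n=\prod_d n_d$. Put $n_{-d}=n/n_d$ and
$n_{\max}=\max_d n_d$. Fixing the $d$th index at $i$ gives the mode-$d$ subarray
$\V u_{d,i}\in\Real^{n_{-d}}$. We write $\bar u$ for the average entry of $\V u$,
$\V 1$ for the tensor of ones, $\norm{\cdot}$ for the Euclidean (Frobenius) norm, and
$\op{\cdot}$ for the operator norm of a matrix. Logarithms are natural.

\subsection{Block Averaging}

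Suppose that a partition $\mathcal G_d$ of $\{1,\dots,n_d\}$ is given for each mode.
Let $\bP_d$ replace every mode-$d$ subarray by the average of the subarrays in its
group. The maps $\bP_d$ are orthogonal projections, and they commute because they
act on different indices. Their product $\bP=\bP_1\cdots\bP_D$ is therefore an
orthogonal projection. It averages over blocks and has rank
$\prod_d|\mathcal G_d|$. The identity
$\V I-\bP=\sum_d\bP_1\cdots\bP_{d-1}(\V I-\bP_d)$ gives
\begin{equation}\label{eq:telescope}
\norm{\V u-\bP\V u}\le\sum_{d=1}^D\norm{\V u-\bP_d\V u}.
\end{equation}

\section{The Convex Co-clustering Estimator}\label{sec:formulation}

Given data $\V x\in\Real^n$, weights $w_{d,ij}\ge0$, and $\gamma\ge0$, the CoCo
estimator is
\begin{equation}\label{eq:coco}
\uh=\arg\min_{\V u}\ \frac12\norm{\V x-\V u}^2+\gamma R(\V u),
\qquad
R(\V u)=\sum_{d=1}^D\underbrace{\sum_{i<j}w_{d,ij}
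\norm{\V u_{d,i}-\V u_{d,j}}}_{R_d(\V u)}.
\end{equation}
The penalty $R$ is a seminorm, so the objective is strongly convex. Its unique
minimizer is characterized by the subgradient condition
\begin{equation}\label{eq:opt}
\ip{\V x-\uh}{\V u-\uh}\le\gamma R(\V u)-\gamma R(\uh)
\qquad\text{for all }\V u\in\Real^n.
\end{equation}

The \emph{partition weights} of $\mathcal G_1,\dots,\mathcal G_D$ are
$w_{d,ij}=1/|G|$ when $i$ and $j$ lie in the same group $G\in\mathcal G_d$, and
$w_{d,ij}=0$ otherwise. Taking one group in each mode gives the \emph{uniform
weights} $w_{d,ij}=1/n_d$ of \citet{Chi2020}, for which $\bP\V u=\bar u\V 1$. Other
partitions are needed only in Section~\ref{sec:weights}.

\section{Properties}\label{sec:properties}

We begin with two facts that hold for every data tensor, and then add the
statistical model. Their proofs are in
Appendices~\ref{app:det}--\ref{app:lower}.

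\subsection{Deterministic Properties}

\begin{proposition}\label{prop:det}
Let $\uh$ be the CoCo estimator with partition weights, and write
$\V x=\us+\eps$ for any $\us\in\Real^n$.
\begin{itemize}
\item[(a)] If $\gamma\ge2\norm{\eps}$, then
$\norm{\uh-\us}^2\le\norm{\bP\eps}^2+2\gamma R(\us)$.
\item[(b)] If $\gamma\ge2\norm{\V x}$, then $\uh=\bP\V x$.
\end{itemize}
\end{proposition}

\citet[Section~4.1]{Chi2020} show that, for connected weights, the estimator reaches
the grand mean at some finite $\gamma$. Part (b) supplies an explicit threshold. We
will see that their tuning range lies above it.

\subsection{Statistical Properties}

The definition and the two assumptions below are those of
\citet[Section~4.2]{Chi2020}.

\begin{definition}[\citealp{Vu2015}]\label{def:conc}
A random vector $\eps$ is $M$-concentrated, with constants $C_1,C_2>0$, if
\[
\Prob\bigl(|\phi(\eps)-\Ex\phi(\eps)|\ge t\bigr)\le C_1\exp(-C_2t^2/M^2)
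\]
for all $t>0$ and all convex $1$-Lipschitz functions $\phi$.
\end{definition}

We may take $C_1\ge1$, and we set $\sigma=M\sqrt{C_1/C_2}$. Standard Gaussian noise
is an example, but the coordinates of $\eps$ need not be independent or have equal
variances.

\begin{assumption}[Model]\label{as:model}
The data are $\V x=\us+\eps$, where $\eps$ has mean zero and is $M$-concentrated. The
indices of mode $d$ are divided into $k_d$ nonempty clusters. Each entry of $\us$
depends only on the clusters of its indices and has absolute value at most $C_0$.
\end{assumption}

\begin{assumption}[Tuning]\label{as:tuning}
For a constant $c_0>1$,
\[
\frac{2\sqrt n\log n}{D}\le\gamma\le\frac{2c_0\sqrt n\log n}{D}.
\]
\end{assumption}

Write $K=\prod_dk_d$ and $k_{-d}=K/k_d$. The main theorem of \citet{Chi2020}, their
inequality (7), claims that under these assumptions and with uniform weights,
\begin{equation}\label{eq:published}
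\frac1n\norm{\uh-\us}^2\le
\underbrace{\frac1D\sum_{d=1}^D\Bigl(\frac1{n_d}+\frac{\log n}{\sqrt{nn_d}}\Bigr)}_{B_1}
+\underbrace{\frac{12c_0C_0^2\log n}{D\sqrt n}\sum_{d=1}^Dn_d\sqrt{k_{-d}}}_{B_2}
\end{equation}
with high probability. As in their proof, this means with probability tending to one
as $n\to\infty$, with $D$ and the constants in the assumptions held fixed. Our
replacement involves the average distance between the true mode-$d$ subarrays and the
variance of the true entries,
\[
\rho_d=\binom{n_d}{2}^{-1}\sum_{i<j}\norm{\us_{d,i}-\us_{d,j}},
\qquad
V=\frac1n\norm{\us-\bar u^*\V 1}^2.
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:model} and~\ref{as:tuning} hold, and use uniform weights.
\begin{itemize}
\item[(a)] If $\log n\ge2D\sigma$, then with probability at least
$1-C_1e^{-n}-C_1e^{-nB_1/\sigma^2}$,
\begin{equation}\label{eq:corrected}
\frac1n\norm{\uh-\us}^2\le B_1+\frac{2\gamma}{n}R(\us)
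\le B_1+\frac{2c_0\log n}{D\sqrt n}\sum_{d=1}^Dn_d\,\rho_d.
\end{equation}
\item[(b)] If $\log n\ge D(C_0+2\sigma)$, then with probability at least
$1-C_1e^{-n}$,
\begin{equation}\label{eq:exact}
\uh=\bar x\V 1
\qquad\text{and}\qquad
\frac1n\norm{\uh-\us}^2=V+\bar\epsilon^{\,2}.
\end{equation}
Moreover, $\Prob(\bar\epsilon^{\,2}>t)\le C_1e^{-nt/\sigma^2}$ for all $t>0$.
\end{itemize}
\end{theorem}

Since $nB_1\ge\log n$, both parts hold with high probability. Part (b) shows that
\eqref{eq:published} holds with high probability when $V\le B_2$ and fails with high
probability when $V>B_1+B_2$. Thus, whenever the published bound is small, it is
valid only for nearly constant mean tensors.

For an explicit counterexample, let $m$ be even and let $\V s\in\{-1,1\}^m$ have $m/2$
entries of each sign. Define
\begin{equation}\label{eq:example}
n_1=\dots=n_D=m,\qquad u^*_{i_1\cdots i_D}=s_{i_1}s_{i_2}\cdots s_{i_D}.
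\end{equation}
This tensor has two clusters of equal size in every mode, with $C_0=1$ and $V=1$.

\begin{corollary}\label{cor:false}
Fix $D\ge3$, let $\us$ be given by \eqref{eq:example}, and use uniform weights. For
any noise and any $\gamma$ allowed by Assumptions~\ref{as:model}
and~\ref{as:tuning}, the left side of \eqref{eq:published} is at least $1$ with
probability tending to one as $m\to\infty$, while the right side tends to $0$.
\end{corollary}

When $D=3$, for instance, the right side equals
$m^{-1}+3m^{-2}\log m+72c_0m^{-1/2}\log m$.

\begin{remark}\label{rem:error}
The proof in \citet[Appendix~C.2]{Chi2020} arrives at the first inequality of
\eqref{eq:corrected}, with $3\gamma$ in place of $2\gamma$. Its last numbered display
then asserts that
\begin{equation}\label{eq:faulty}
\rho_d\le4C_0^2\sqrt{k_{-d}}.
\end{equation}
Whenever \eqref{eq:faulty} is true, Theorem~\ref{thm:main}(a) gives
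\eqref{eq:published}, with $8$ in place of $12$. However, a difference of two
subarrays has $n_{-d}$ entries, even though they take at most $k_{-d}$ distinct
values. The model implies only $\rho_d\le2C_0\sqrt{n_{-d}}$, and in
\eqref{eq:example} we have $\rho_d=\frac{m}{m-1}\sqrt{n_{-d}}$. In particular,
\eqref{eq:corrected} does not imply consistency for that example.
\end{remark}

One might hope that only the tuning range is at fault. The next result rules this
out, and also rules out any rescaling of the uniform weights from mode to mode.

\begin{theorem}\label{thm:lower}
Let $\us$ be given by \eqref{eq:example} and let $\eps$ be standard Gaussian. For
$\bm\gamma\in[0,\infty)^D$, let $\uh_{\bm\gamma}$ minimize
$\frac12\norm{\V x-\V u}^2+\sum_d\gamma_dR_d(\V u)$ with uniform weights. With
probability at least $1-156/n$,
\[
\inf_{\bm\gamma\in[0,\infty)^D}\ \frac1n\norm{\uh_{\bm\gamma}-\us}^2\ge\frac1{36}.
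\]
\end{theorem}

The reason is that a uniform penalty strong enough to remove the noise also shrinks
the signal by a constant fraction. The theorem concerns estimation of the mean. It
does not exclude recovery of the cluster labels from a shrunken estimate, which
\citet{Chi2020} observe in simulations.

\section{Choosing Non-Uniform Weights}\label{sec:weights}

In practice, \citet{Chi2020} compute their weights from a low-rank approximation of
the data. We show that a variant of this idea restores \eqref{eq:published}. Its
ingredients are known: a nearly square unfolding \citep{Mu2014}, singular value
thresholding \citep{Bunea2011,Chatterjee2015}, $k$-means after a spectral step
\citep{Han2022}, and a union bound over partitions \citep{Wang2019}.

\subsection{Procedure for Computing the Weights}

There are an absolute constant $\alpha$ and a polynomial-time algorithm that, given
points in a Euclidean space and an integer $l$, partitions them into at most $l$
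groups whose within-group sum of squares is at most $\alpha$ times the minimum over
all such partitions \citep{Jain2001,Ahmadian2020}. We fix such an algorithm. It
matters only for the running time, as our proof applies equally to exact $k$-means.
Let $N=\sqrt{n\,n_{\max}}$ and let $b$ be a threshold parameter.

\medskip\noindent\textbf{Step 1:} Let $q\ge0$ be the least integer with
$n_1\cdots n_q\ge\sqrt{n/n_{\max}}$. Arrange $\V x$ as a matrix whose rows are indexed
by the first $q$ modes. Keep the singular values exceeding $b\sqrt N$, set the others
to zero, and call the resulting tensor $\ut$.

\medskip\noindent\textbf{Step 2:} For each mode $d$ and each $1\le l\le n_d$, use the
$k$-means algorithm to partition the mode-$d$ subarrays of $\ut$ into at most $l$
groups. Each of the $n$ tuples $\ell=(l_1,\dots,l_D)$ now specifies $D$ partitions
and a block averaging map $\bP^{(\ell)}$.

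\medskip\noindent\textbf{Step 3:} Choose a tuple minimizing
\[
T(\ell)=\norm{\ut-\bP^{(\ell)}\ut}+\sqrt{l_1\cdots l_D},
\]
and return its partition weights.

\subsection{Error Bound}

\begin{theorem}\label{thm:weights}
Let Assumptions~\ref{as:model} and~\ref{as:tuning} hold, and use the weights above.
If $b\ge\max(1,6\sigma)$ and $\log n\ge D(C_0+2\sigma)$, then with probability at
least $1-3C_1e^{-N}$,
\begin{equation}\label{eq:weights}
\frac1n\norm{\uh-\us}^2\le
A\Bigl(b^2\sqrt{\frac{Kn_{\max}}{n}}+\frac{n_{\max}\log n}{n}\Bigr),
\end{equation}
where $A$ depends only on $D$ and $\sigma$. In particular, for $b=(\log n)^{1/4}$,
inequality \eqref{eq:published} holds with this probability once $n$ exceeds a
constant depending only on $D$, $\sigma$, and $C_0$.
\end{theorem}

For a cubical tensor with side $m$ and $k$ clusters per mode, \eqref{eq:weights}
gives consistency when $D\ge2$ and $k=o(m^{(D-1)/D})$, up to a logarithmic factor.
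This contains the range $k=o(m^{(D-2)/(D-1)})$ claimed by \citet{Chi2020}.

\begin{remark}
In Theorem~\ref{thm:weights} the clustering is done by the weights. Each weight graph
is a disjoint union of cliques, and by Proposition~\ref{prop:det}(b) the convex
program simply averages over the blocks they define. We do not claim that the rate is
optimal. For independent sub-Gaussian noise and known $k_d$, the combinatorial least
squares estimator has the faster rate $(K+\sum_dn_d\log k_d)/n$ \citep{Wang2019}.
\end{remark}

\section{Discussion}\label{sec:discussion}

The main theorem of \citet{Chi2020} can be repaired in two ways. One can keep the
estimator and correct the bound, as in Theorem~\ref{thm:main}. The proof is then very
short, but the claim of consistency is lost. Or one can keep the bound and change the
weights, as in Theorem~\ref{thm:weights}. Theorem~\ref{thm:lower} shows that no choice
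of tuning parameter preserves both.

These findings do not affect the stability results, the algorithm, or the experiments
of that paper. The experiments mostly use nearest-neighbor Gaussian kernel weights.
Whether those weights, suitably tuned, yield a bound like \eqref{eq:published} is a
question we leave open.

\appendix

\section*{Summary of Appendix}

Appendices~\ref{app:det} and~\ref{app:main} together form the whole proof of the
corrected theorem and the counterexample. Appendix~\ref{app:lower} proves the lower
bound for arbitrary tuning, and Appendix~\ref{app:weights} analyzes the new weights.
No result of \citet{Chi2020} is used.

\section{Proofs of Deterministic Properties}\label{app:det}

\subsection{A Lower Bound on the Penalty}

\begin{lemma}\label{lem:key}
For partition weights, $\norm{\V u-\bP\V u}\le2R(\V u)$ for every $\V u\in\Real^n$.
\end{lemma}

\begin{proof}
The norm of a tensor is at most the sum of the norms of its mode-$d$ subarrays, so
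\[
\norm{\V u-\bP_d\V u}
\le\sum_{G\in\mathcal G_d}\sum_{i\in G}
\Bigl\lVert\frac1{|G|}\sum_{j\in G}(\V u_{d,i}-\V u_{d,j})\Bigr\rVert
\le2R_d(\V u).
\]
Sum over $d$ and apply \eqref{eq:telescope}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:det}}

(a) Put $\V h=\uh-\us$. Adding an element of the range of $\bP$ to $\V u$ does not
change $R(\V u)$, so the residual $\V x-\uh=\eps-\V h$ is orthogonal to that range.
Hence $\bP\V h=\bP\eps$. By Lemma~\ref{lem:key} and $\gamma\ge2\norm{\eps}$,
\[
\ip{\eps}{\V h}=\norm{\bP\eps}^2+\ip{\eps}{\V h-\bP\V h}
\le\norm{\bP\eps}^2+\gamma R(\V h)
\le\norm{\bP\eps}^2+\gamma R(\us)+\gamma R(\uh).
\]
Condition \eqref{eq:opt} at $\V u=\us$ reads
$\norm{\V h}^2-\ip{\eps}{\V h}\le\gamma R(\us)-\gamma R(\uh)$. Adding the two
inequalities proves (a).

(b) We have $R(\bP\V x)=0$. By Lemma~\ref{lem:key} and $\gamma\ge2\norm{\V x}$, every
$\V u$ satisfies
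\[
\ip{\V x-\bP\V x}{\V u-\bP\V x}=\ip{\V x}{\V u-\bP\V u}\le\gamma R(\V u).
\]
Thus $\bP\V x$ satisfies \eqref{eq:opt}, and so it equals $\uh$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Auxiliary Lemma}

We record two standard consequences of Definition~\ref{def:conc}; compare
\citet{Vu2015}.

\begin{lemma}\label{lem:noise}
Let $\eps$ be $M$-concentrated with mean zero. For every unit vector $\V v$, every
orthogonal projection $\V Q$, and every $t>0$,
\[
\Prob\bigl(|\ip{\V v}{\eps}|\ge\sigma t\bigr)\le C_1e^{-t^2},
\qquad
\Prob\bigl(\norm{\V Q\eps}\ge\sigma\sqrt{\rank\V Q}+\sigma t\bigr)\le C_1e^{-t^2}.
\]
\end{lemma}

\begin{proof}
Both $\ip{\V v}{\cdot}$ and $\norm{\V Q\,\cdot}$ are convex and $1$-Lipschitz, and
$C_2\sigma^2/M^2=C_1\ge1$. So it suffices to bound their means. The first has mean
zero, and
$\Ex\ip{\V v}{\eps}^2\le\int_0^\infty2tC_1e^{-C_2t^2/M^2}\,dt=\sigma^2$.
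Summing over an orthonormal basis of the range of $\V Q$ gives
$(\Ex\norm{\V Q\eps})^2\le\Ex\norm{\V Q\eps}^2\le\sigma^2\rank\V Q$.
\end{proof}

\subsection{Proof of Main Theorem}

Lemma~\ref{lem:noise}, with $\V Q=\V I$ and $\V v=\V 1/\sqrt n$, gives
\begin{equation}\label{eq:events}
\Prob\bigl(\norm{\eps}>2\sigma\sqrt n\bigr)\le C_1e^{-n},
\qquad
\Prob\bigl(\bar\epsilon^{\,2}>t\bigr)\le C_1e^{-nt/\sigma^2}.
\end{equation}
Suppose from now on that $\norm{\eps}\le2\sigma\sqrt n$.

(a) Here $\gamma\ge2\sqrt n\log(n)/D\ge2\norm{\eps}$. For uniform weights,
$\norm{\bP\eps}^2=n\bar\epsilon^{\,2}$ and $R(\us)=\frac12\sum_d(n_d-1)\rho_d$. On the
event $\bar\epsilon^{\,2}\le B_1$, Proposition~\ref{prop:det}(a) and the upper bound
on $\gamma$ give \eqref{eq:corrected}.

(b) Here
\begin{equation}\label{eq:collapse}
2\norm{\V x}\le2(C_0+2\sigma)\sqrt n\le\frac{2\sqrt n\log n}{D}\le\gamma,
\end{equation}
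so $\uh=\bar x\V 1$ by Proposition~\ref{prop:det}(b). Then
$\uh-\us=\bar\epsilon\V 1-(\us-\bar u^*\V 1)$, and the two terms are orthogonal. This
gives \eqref{eq:exact}. \qed

\subsection{Proof of Corollary~\ref{cor:false}}

The entries of $\us$ are $\pm1$ and sum to $(\sum_is_i)^D=0$, so $V=1$. For large
$m$, Theorem~\ref{thm:main}(b) shows that the error is at least $1$ with probability
at least $1-C_1e^{-n}$. On the other hand, $n=m^D$ and $k_{-d}=2^{D-1}$, so
\[
B_1+B_2=\frac1m+\frac{D\log m}{m^{(D+1)/2}}
+12c_0D\,2^{(D-1)/2}\,\frac{\log m}{m^{D/2-1}},
\]
which tends to zero for $D\ge3$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The variable $\norm{\eps}^2$ has mean $n$ and variance $2n$, and $\ip{\eps}{\us}$ has
mean $0$ and variance $n$. By Chebyshev's inequality, with probability at least
$1-56/n-100/n$,
\[
\norm{\eps}\ge0.9\sqrt n
\qquad\text{and}\qquad
\ip{\eps}{\us}\le0.1\,n.
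\]
We work on this event, which does not depend on $\bm\gamma$. Fix any $\bm\gamma$, and
put $J=\sum_d\gamma_dR_d$ and $L=\sqrt{m/2}\,\sum_d\gamma_d$.

Since $\sum_{i<j}\norm{\V u_{d,i}-\V u_{d,j}}^2\le m\norm{\V u}^2$, the
Cauchy--Schwarz inequality gives $R_d(\V u)\le\sqrt{m/2}\,\norm{\V u}$. In each mode,
$m^2/4$ pairs of subarrays of $\us$ are at distance $2\sqrt{n/m}$ and the other pairs
coincide, so $R_d(\us)=\sqrt{mn}/2$. Therefore
\[
J(\V u)\le L\norm{\V u}\quad\text{for all }\V u,
\qquad
J(\us)=L\sqrt{n/2}.
\]

Let $\V h=\uh_{\bm\gamma}-\us$, and suppose that $\norm{\V h}\le\sqrt n/6$. The
residual $\V z=\eps-\V h$ is a subgradient at $\uh_{\bm\gamma}$ of the $L$-Lipschitz
seminorm $J$. Hence $L\ge\norm{\V z}\ge(0.9-\frac16)\sqrt n$. The subgradient
inequality at the point $\V h$, followed by the triangle inequality, gives
\[
\ip{\V z}{\us}\ge J(\uh_{\bm\gamma})-J(\V h)\ge J(\us)-2J(\V h)
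\ge L\sqrt n\Bigl(\frac1{\sqrt2}-\frac13\Bigr)>0.27\,n.
\]
But $\ip{\V z}{\us}\le0.1\,n+\norm{\V h}\sqrt n<0.27\,n$. This contradiction shows
that $\norm{\V h}^2>n/36$. \qed

\section{Proof of Theorem~\ref{thm:weights}}\label{app:weights}

\subsection{The Low-Rank Approximation}

\begin{lemma}\label{lem:pilot}
If $b\ge6\sigma$, then $\norm{\ut-\us}^2\le8b^2N\sqrt K$ with probability at least
$1-C_1e^{-N}$.
\end{lemma}

\begin{proof}
Let $\V X,\V U^*,\V E,\tilde{\V U}$ be the matrices obtained from
$\V x,\us,\eps,\ut$ by the arrangement in Step~1. They have at most
$n/\sqrt{n/n_{\max}}=N$ columns. By the minimality of $q$, they have at most
$n_{\max}\sqrt{n/n_{\max}}=N$ rows. The matrix $\V U^*$ has at most $k_1\cdots k_q$
distinct rows and at most $k_{q+1}\cdots k_D$ distinct columns, so its rank $r$ is at
most $\sqrt K$.

The unit sphere of $\Real^p$ has a $1/4$-net with at most $9^p$ points, and
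$\op{\V E}\le2\max\V y^{\sf T}\V E\V z$, where $\V y$ and $\V z$ range over such nets
\citep[Sections~4.2 and~4.4]{Vershynin2018}. Each $\V y^{\sf T}\V E\V z$ is the inner
product of $\eps$ with a unit vector. By Lemma~\ref{lem:noise},
\[
\Prob\bigl(\op{\V E}>6\sigma\sqrt N\bigr)\le81^NC_1e^{-9N}\le C_1e^{-N}.
\]
Outside this event, $\op{\V E}\le b\sqrt N$. By Weyl's inequality, at most $r$
singular values of $\V X$ then exceed $b\sqrt N$. Thus $\tilde{\V U}-\V U^*$ has rank
at most $2r$ and operator norm at most
$\op{\tilde{\V U}-\V X}+\op{\V E}\le2b\sqrt N$. Its squared Frobenius norm is
therefore at most $8rb^2N$.
\end{proof}

\subsection{The Error of the Estimator}

There are at most $\prod_dn_d^{n_d}\le n^{n_{\max}}$ ways to partition all the modes.
Put $t=\sqrt{N+n_{\max}\log n}$. By Lemma~\ref{lem:noise} and a union bound, with
probability at least $1-C_1e^{-N}$,
\begin{equation}\label{eq:uniform}
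\norm{\V Q\eps}\le\sigma\sqrt{\rank\V Q}+\sigma t
\qquad\text{for every block averaging map }\V Q.
\end{equation}
Since $N\le n$, with probability at least $1-3C_1e^{-N}$ we have
\eqref{eq:uniform}, the conclusion of Lemma~\ref{lem:pilot}, and
$\norm{\eps}\le2\sigma\sqrt n$. Assume all three. Let $\bP$ be the map selected in
Step~3. Proposition~\ref{prop:det} is deterministic, so it applies to weights that
depend on the data, and \eqref{eq:collapse} gives $\uh=\bP\V x$.

Put $\delta=\norm{\ut-\us}$, and let $\bP_d^*$ average over the true clusters of mode
$d$. Since $\bP_d^*\us=\us$, the within-group sum of squares of $\ut$ for the true
partition is $\norm{\ut-\bP_d^*\ut}^2\le\delta^2$. The partition found in Step~2 with
$l=k_d$ therefore has sum of squares at most $\alpha\delta^2$. By
\eqref{eq:telescope},
\[
\min_\ell T(\ell)\le T(k_1,\dots,k_D)\le D\sqrt\alpha\,\delta+\sqrt K=:T_0.
\]
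Hence both $\norm{\ut-\bP\ut}$ and $\sqrt{\rank\bP}$ are at most $T_0$. Using
\eqref{eq:uniform},
\[
\norm{\uh-\us}
\le\norm{(\V I-\bP)(\us-\ut)}+\norm{\ut-\bP\ut}+\norm{\bP\eps}
\le\delta+(1+\sigma)T_0+\sigma t.
\]
Now $\delta^2\le8b^2N\sqrt K$. Also $K$ and $N$ are at most $b^2N\sqrt K$, because
$b\ge1$ and $1\le\sqrt K\le\sqrt n\le N$. Squaring gives
\[
\norm{\uh-\us}^2\le A\bigl(b^2N\sqrt K+n_{\max}\log n\bigr),
\]
with $A$ depending only on $D$ and $\sigma$. Dividing by $n$ proves
\eqref{eq:weights}.

Finally, let $b=(\log n)^{1/4}$, which is at least $\max(1,6\sigma)$ for large $n$,
and let $d$ be a mode with $n_d=n_{\max}$. Since $k_d\le n_d$, we have
$\sqrt{Kn_{\max}}\le n_d\sqrt{k_{-d}}$. Together with $\log n\le\sqrt n$, this bounds
the right side of \eqref{eq:weights} by
\[
2A\sqrt{\log n}\;\frac{n_d\sqrt{k_{-d}}}{\sqrt n}.
\]
This is at most $B_2$ as soon as $\sqrt{\log n}\ge AD/(6C_0^2)$, and
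\eqref{eq:published} follows. \qed

\end{document}
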